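\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textnormal{(\roman*)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Identifying an Asymmetric Huber Loss Takes Three Regular Posteriors When Means Are Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An asymmetric Huber (M-quantile) loss has two parameters, a level $\tau$ and a threshold $\kappa$. Halkiewicz asked on which models $(\tau,\kappa)$ is a complete invariant, meaning that distinct parameters never share an optimal rule. A dimension count suggests that two well-chosen posteriors should be enough. We prove that they never are, provided both have finite means and are regular, that is, equivalent to Lebesgue measure on an interval. The bound is attained: any three exponential posteriors with distinct rates identify both parameters. The moment condition cannot be dropped. With Bayes acts defined through loss differences, a Pareto law and its mirror image identify $(\tau,\kappa)$ exactly when the tail index is at most $\alpha_*=0.778\ldots$. We also answer the companion question for $\tau=\frac12$. For noise with a continuous positive density on $\R$ and a finite mean, the threshold is a complete invariant if and only if the trimmed means are strictly monotone in the trimming proportion. This holds for Gumbel and for all asymmetric skew-normal laws.
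\end{abstract}

\section{Introduction}
\label{intro}

An analyst who uses an M-quantile loss \cite{BC} makes two choices. The level $\tau$ weighs underprediction against overprediction, and the Huber threshold $\kappa$ \cite{Huber} limits the influence of large errors. Both choices move the optimal decision, so a change in one may be cancelled by a change in the other. We ask how many different posterior distributions a model must produce before such cancellation becomes impossible.

The question comes from Halkiewicz \cite{Halk}, who calls two losses \emph{compatible} if they have a common optimal rule. He shows that the quantile level determines compatibility among quantile scores under posterior regularity, and that the threshold determines it among symmetric Huber losses under strictly skewed noise. He leaves two problems open: whether, and on which models, $(\tau,\kappa)$ is a complete invariant, and which noise laws separate all symmetric Huber thresholds.

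Related work comes from two directions. Jones \cite{Jones} showed that, for a fixed threshold, the M-quantiles of one law are the quantiles of another. Taggart \cite{Taggart} developed the elicitation theory of Huber quantiles and noted that they need not lie between the quantile and the expectile. Bianchi et al.\ \cite{BFST} estimate the threshold from data, and Thompson et al.\ \cite{TFMP} base tests on the whole path of symmetric Huber centres. In econometrics, Elliott et al.\ \cite{EKT} recover an asymmetry parameter from forecasts when the shape of the loss is given. Lieli and Stinchcombe \cite{LS} show that nonparametric recovery of a loss depends on how much the conditional distribution varies; see also \cite{LSG}.

These works do not determine how much variation is needed to recover level and threshold together. Each posterior contributes one number, its Bayes act, so at least two are needed. We call a law \emph{regular} if it is equivalent to Lebesgue measure on an interval. Among regular laws with finite means, the minimum turns out to be three.

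Some ingredients are known. The integral form of the estimating equation and its limits in $\kappa$ are in \cite{Taggart}. We also use Descartes' rule for exponential sums \cite{PS} and a standard quantile-based notion of skewness \cite{MacG}. To our knowledge the following results are new:
\begin{itemize}
\item no two regular posteriors with finite means identify $(\tau,\kappa)$ (Theorem~\ref{thm:two});
\item any three exponential posteriors with distinct rates do (Theorem~\ref{thm:three});
\item without finite means two can be enough, and for mirror-image Pareto laws this happens exactly up to an explicit tail index (Theorem~\ref{thm:pareto});
\item for continuous positive densities on $\R$ with finite mean, symmetric Huber thresholds are separated exactly when the trimmed means are strictly monotone (Theorem~\ref{thm:trim}).
\end{itemize}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} proves the lower bound and the matching example, Section~\ref{sec:tails} treats infinite means, and Section~\ref{sec:sym} the symmetric losses. Section~\ref{sec:disc} lists what remains open.

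\section{Bayes acts and separating families}
\label{sec:setup}

\paragraph{Notation.}
Let $\ell_\kappa(u)=\frac12u^2$ for $|u|\le\kappa$ and $\ell_\kappa(u)=\kappa|u|-\frac12\kappa^2$ for $|u|>\kappa$. For $\tau\in(0,1)$ and $\kappa\in(0,\infty)$ put
\[
L_{\tau,\kappa}(\theta,a):=2\,\bigl|\tau-\1\{\theta\le a\}\bigr|\,\ell_\kappa(\theta-a).
\]
A regular law $Q$ has a density that is positive almost everywhere on an open interval $J$, bounded or not, and zero elsewhere. We write $F$ for its distribution function, $\bar F=1-F$, $q:(0,1)\to J$ for its quantile function, and $Z\sim Q$. A \emph{Bayes act} minimizes $a\mapsto\E[L_{\tau,\kappa}(Z,a)-L_{\tau,\kappa}(Z,0)]$. This expectation is always finite, and the subtraction has no effect on the minimizers if $\E|Z|<\infty$. For $y\in J$ define
\begin{gather*}
A(y,\kappa):=\int_{y-\kappa}^{y}F,\qquad C(y,\kappa):=\int_y^{y+\kappa}\bar F,\qquad R:=\frac AC,\\
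\mu(y,\kappa):=\frac{\kappa F(y-\kappa)}{A(y,\kappa)},\qquad
\nu(y,\kappa):=\frac{\kappa\bar F(y+\kappa)}{C(y,\kappa)}.
\end{gather*}
Monotonicity of $F$ gives
\begin{equation}
\label{eq:bounds}
F(y-\kappa)\le\mu\le1,\qquad 0\le\nu\le1,\qquad R\ge F(y-\kappa)/\bar F(y).
\end{equation}

\begin{lemma}[The estimating equation]
\label{lem:basic}
Let $Q$ be regular.
\begin{enumerate}
\item $R$ is $C^1$, $\partial_yR>0$, and $R(\cdot,\kappa)$ maps $J$ onto $(0,\infty)$. The unique Bayes act $b_Q(\tau,\kappa)$ is the solution $y\in J$ of $R(y,\kappa)=\tau/(1-\tau)$.
\item $\kappa\,\partial_\kappa\log R=\mu-\nu$.
\item Put $u=F(y)$. As $\kappa\to0$, $R(y,\kappa)\to u/(1-u)$. If $F$ is differentiable at $y$, then
\[
\log R(y,\kappa)=\log\frac u{1-u}+\frac{2u-1}{2u(1-u)}\,F'(y)\,\kappa+o(\kappa).
\]
\item If $\E|Z|<\infty$, then $R(y,\kappa)\to\E(y-Z)_+/\E(Z-y)_+$ as $\kappa\to\infty$. The limit is finite and strictly increasing in $y\in J$.
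\end{enumerate}
\end{lemma}

\begin{proof}
On $J$ we have $\partial_yA=F(y)-F(y-\kappa)>0$ and $\partial_yC=F(y)-F(y+\kappa)<0$. Also $A\to0$ at the left end of $J$ and $C\to0$ at the right end. The objective is convex with derivative $2[(1-\tau)A-\tau C]$, and outside $J$ exactly one of the two integrals vanishes. This proves (i). Part (ii) is differentiation. Part (iii) follows from continuity of $F$ and, at a point of differentiability, from
\[
A=\kappa u-\tfrac12\kappa^2F'(y)+o(\kappa^2),\qquad C=\kappa(1-u)-\tfrac12\kappa^2F'(y)+o(\kappa^2).
\]
Part (iv) is monotone convergence. \qed
\end{proof}

\begin{definition}[Separating family]
Regular laws $Q_1,\dots,Q_m$ are \emph{separating} if the map $(\tau,\kappa)\mapsto(b_{Q_1}(\tau,\kappa),\dots,b_{Q_m}(\tau,\kappa))$ is injective on $(0,1)\times(0,\infty)$. Two parameters with the same image are \emph{compatible}.
\end{definition}

Suppose an observation $X$ takes $m$ values with positive probability, and the posteriors of $\theta$ are $Q_1,\dots,Q_m$. The vector above is then the Bayes rule, so separation says that $(\tau,\kappa)$ is a complete invariant in the sense of \cite{Halk}. Equally, the $Q_i$ may be the laws of a response at $m$ levels of a covariate.

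\paragraph{One law.}
In the location model $X=\theta+Z$ of \cite{Halk}, the optimal equivariant offset is a Bayes act under the single law of $Z$. One regular law is never separating. By Lemma~\ref{lem:basic}(i), the compatibility classes are the curves
\begin{equation}
\label{eq:curve}
\tau=\frac{A(y,\kappa)}{A(y,\kappa)+C(y,\kappa)},\qquad\kappa>0,
\end{equation}
one for each $y\in J$. The issue is whether a second law can distinguish the points of every such curve.

\paragraph{Two laws.}
Subscripts $1,2$ refer to regular laws $Q_1,Q_2$. For $y\in J_1$ define $\phi(y,\kappa)\in J_2$ by
\[
R_2(\phi(y,\kappa),\kappa)=R_1(y,\kappa).
\]
Thus $\phi(y,\cdot)$ is the Bayes act under $Q_2$ along the curve on which the Bayes act under $Q_1$ equals $y$. The function $\phi$ is $C^1$, and $\phi(\cdot,\kappa)$ is an increasing bijection $J_1\to J_2$. We call $(y,z,\kappa)$ \emph{matched} if $z=\phi(y,\kappa)$.

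\begin{lemma}[Separation and monotonicity]
\label{lem:mono}
\begin{enumerate}
\item $Q_1,Q_2$ are separating if and only if the functions $\phi(y,\cdot)$, $y\in J_1$, are all strictly increasing or all strictly decreasing. Interchanging the laws exchanges these two cases.
\item If they are not separating, there are uncountably many compatible pairs of distinct parameters.
\item At a matched triple, $\partial_\kappa\phi$ has the sign of
\[
\Delta:=\mu_1(y,\kappa)+\nu_2(z,\kappa)-\mu_2(z,\kappa)-\nu_1(y,\kappa).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:curve}, separation means that every $\phi(y,\cdot)$ is injective, hence strictly monotone. The direction does not depend on $y$, because $\phi(y,2)-\phi(y,1)$ is then continuous and nonzero on $J_1$. Interchanging the laws replaces $\phi(\cdot,\kappa)$ by its inverse, which reverses the direction. For (ii), a continuous non-injective function on an interval takes equal values at uncountably many pairs of distinct points, by the intermediate value theorem. Part (iii) follows by implicit differentiation from Lemma~\ref{lem:basic}(i),(ii). \qed
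\end{proof}

\section{Two posteriors and three}
\label{sec:main}

\subsection{The lower bound}

Lemma~\ref{lem:mono} forces one direction of monotonicity at all thresholds. Small thresholds turn this into an ordering of the two right tails. We then show that the ordering produces the opposite direction at some large threshold.

\begin{theorem}[Two posteriors do not suffice]
\label{thm:two}
No two regular laws with finite means are separating. For any two such laws, uncountably many pairs of distinct losses $L_{\tau,\kappa}$, $L_{\tau',\kappa'}$ have the same Bayes act under each law.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono}(ii) it suffices to prove the first statement. Suppose that $Q_1,Q_2$ are separating. If $J_1$ and $J_2$ were both bounded, $R_1$ and $R_2$ would not depend on $\kappa$ for large $\kappa$. So one of the intervals is unbounded. Reflecting both laws replaces $\tau$ by $1-\tau$ and preserves separation, so we may assume that one interval is unbounded above. Translating either law also preserves separation, so we may assume that both medians are $0$. Finally, label the laws so that $\phi$ increases in $\kappa$. Then
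\begin{equation}
\label{eq:key}
\mu_1(y,\kappa)+\nu_2(z,\kappa)\ \ge\ \mu_2(z,\kappa)+\nu_1(y,\kappa)
\end{equation}
at every matched triple. Put $D:=q_2-q_1$, so that $D(\frac12)=0$.

\emph{Step 1: $D$ is nondecreasing on $[\frac12,1)$.} By Lemma~\ref{lem:basic}(iii) and monotonicity of $R_2(\cdot,\kappa)$, we have $\phi(q_1(u),\kappa)\to q_2(u)$ as $\kappa\to0$. Hence
\begin{equation}
\label{eq:above}
\phi(q_1(u),\kappa)>q_2(u)\qquad(0<u<1,\ \kappa>0),
\end{equation}
that is, $R_1(q_1(u),\kappa)>R_2(q_2(u),\kappa)$. Regularity implies that each $q_i$ is locally absolutely continuous, and that $F_i'(q_i(u))=1/q_i'(u)\in(0,\infty)$ for almost every $u$. Comparing the terms of order $\kappa$ in Lemma~\ref{lem:basic}(iii) gives $q_1'(u)\le q_2'(u)$ for almost every $u>\frac12$, as claimed.

It follows that $J_2$ is unbounded above and that $d:=\lim_{u\to1}D(u)$ exists in $[0,\infty]$. If $d=0$, then $F_1=F_2$ on $[0,\infty)$, so $\phi(y,\kappa)=y$ for $0<\kappa<y$, contrary to separation. Thus $d>0$. For a matched triple, \eqref{eq:above} gives $F_1(y)<F_2(z)$, and therefore
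\begin{equation}
\label{eq:gap}
y<z-D(F_2(z)).
\end{equation}

\emph{Step 2: $d=\infty$ is impossible.} Let $M:=q_2(\frac45)$. For $\kappa>0$ put $z:=M+\kappa$ and choose $y$ so that $(y,z,\kappa)$ is matched. Let $\kappa\to\infty$. By~\eqref{eq:bounds}, $\mu_2\ge\frac45$ and $R_1(y,\kappa)=R_2(z,\kappa)\to\infty$. Since $R_1(0,\kappa)$ stays bounded by Lemma~\ref{lem:basic}(iv), we have $y>0$ for large $\kappa$. By~\eqref{eq:gap},
\[
w:=\kappa-y>D(F_2(z))-M\to\infty .
\]
With $c:=\int_{-1}^0F_1>0$ we get $A_1(y,\kappa)\ge c+y/2$ for large $\kappa$. Consequently
\[
\mu_1\le\frac{(y+w)F_1(-w)}{c+y/2}\le2F_1(-w)+\frac{wF_1(-w)}c\to0,
\]
because $Q_1$ has a finite mean. Now~\eqref{eq:key} gives $\nu_2\ge\frac34$ for all $\kappa$ beyond some $K>0$. In terms of $S(t):=\bar F_2(M+t)$ this reads
\[
S(2\kappa)\ge\frac3{4\kappa}\int_\kappa^{2\kappa}S(t)\,dt\qquad(\kappa\ge K).
\]
Integrating over $\kappa\ge K$ and applying Tonelli's theorem, we obtain
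\[
\frac12\int_{2K}^\infty S\ \ge\ \frac34\int_{2K}^\infty S(t)\int_{t/2}^t\frac{d\kappa}\kappa\,dt=\frac{3\log2}4\int_{2K}^\infty S .
\]
The integral is positive because $J_2$ is unbounded above, and finite because $Q_2$ has a finite mean. As $\frac34\log2>\frac12$, this is a contradiction.

\emph{Step 3: $0<d<\infty$ is impossible.} Here $J_1$ is also unbounded above, and $D\le d$ on $[\frac12,1)$ gives
\begin{equation}
\label{eq:shift}
F_1(t-d)\le F_2(t)\qquad(t\ge0).
\end{equation}
For $z>d$ take $\kappa:=z$ and the matching $y$. By~\eqref{eq:shift}, $A_1(z-d,z)\le A_2(z,z)$ and $C_1(z-d,z)\ge C_2(z,z)$. Hence $R_1(z-d,z)\le R_2(z,z)$, so $y\ge z-d$. Together with~\eqref{eq:gap}, this shows that $y-z\to-d$ as $z\to\infty$.

Along these triples $A_1/z\to1$ and $A_2/z\to1$. Since $R_1=R_2$, also $C_1/C_2\to1$. Moreover $\mu_2\to\frac12$ and $\mu_1\to F_1(-d)$. Put $\delta:=\frac12-F_1(-d)>0$. Using $\nu_1\le1$ and then~\eqref{eq:key},
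\[
\frac{z\,[\bar F_2(2z)-\bar F_1(y+z)]}{C_2}=\nu_2-\nu_1\frac{C_1}{C_2}=\nu_2-\nu_1+o(1)\ge\delta+o(1).
\]
For large $z$ we have $y+z\le2z+1-d$, so~\eqref{eq:shift} gives $\bar F_1(y+z)\ge\bar F_2(2z+1)$. Thus, for all large $z$,
\[
\bar F_2(2z)-\bar F_2(2z+1)\ge\frac\delta{2z}\int_z^{2z}\bar F_2 .
\]
Integrate over $z\in[K,2K]$, with $K$ large. The left side contributes at most $\frac12\int_{2K}^{2K+1}\bar F_2\le\frac12\bar F_2(2K)$. The right side contributes at least
\[
\int_K^{2K}\frac\delta{4K}\,(2K-z)\,\bar F_2(2K)\,dz=\frac{\delta K}8\,\bar F_2(2K).
\]
Since $\bar F_2(2K)>0$, this is a contradiction once $K>4/\delta$. \qed
\end{proof}

For two members of one location--scale family, the failure extends to almost the whole parameter space.

\begin{proposition}[Two scales]
\label{prop:scale}
Let $Z$ have a regular law $Q_1$ with finite mean, and let $Q_2$ be the law of $c+sZ$, where $c\in\R$ and $s>0$. Then Lebesgue-almost every $(\tau,\kappa)$ is compatible with a different parameter.
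\end{proposition}

\begin{proof}
We have $R_2(c+sy,\kappa)=R_1(y,\kappa/s)$. By Lemma~\ref{lem:basic}(iii),(iv), $\phi(y,\kappa)$ tends to $c+sy$ both as $\kappa\to0$ and as $\kappa\to\infty$. A continuous function with equal limits at the two ends takes each of its values at least twice, except possibly its maximum, its minimum and the limit. So each curve~\eqref{eq:curve} of $Q_1$ has at most three points without a partner. The set of parameters with a partner is $\sigma$-compact, hence measurable, and~\eqref{eq:curve} defines a $C^1$ diffeomorphism $(y,\kappa)\mapsto(\tau,\kappa)$. Fubini's theorem finishes the proof. \qed
\end{proof}

\subsection{Three exponential posteriors}

We use Descartes' rule in the following form \cite[Part Five, Problem 77]{PS}. If $\gamma_1<\dots<\gamma_n$, the number of real zeros of a nonzero sum $\sum_jc_je^{\gamma_js}$, counted with multiplicity, is at most the number of sign changes in $(c_1,\dots,c_n)$.

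\begin{theorem}[Three posteriors can suffice]
\label{thm:three}
Any three exponential laws with distinct rates are separating.
\end{theorem}

\begin{proof}
Fix $(\tau,\kappa)\ne(\tau',\kappa')$. We show that their Bayes acts agree for at most two rates $s>0$. If $\kappa=\kappa'$ they never agree, by Lemma~\ref{lem:basic}(i), so let $\kappa<\kappa'$. Put $\lambda=\tau/(1-\tau)$, $\lambda'=\tau'/(1-\tau')$ and $P_k(s)=\int_0^ke^{-st}\,dt$. For the exponential law of rate $s$, the function $R$ is
\[
R_s(y,k)=\frac1{P_k(s)}\int_0^k(e^{sy}-e^{st})_+\,dt,\qquad y>0 .
\]
Let $\beta(s)$ be the Bayes act for $(\tau,\kappa)$. The two acts agree exactly at the zeros of
\[
N(s):=\int_0^{\kappa'}(e^{s\beta(s)}-e^{st})_+\,dt-\lambda'P_{\kappa'}(s).
\]
For fixed $y$, $R_s(y,\kappa)$ increases continuously and strictly from $0$ to $\infty$ in $s$. Hence $\beta$ is strictly decreasing, and there are $s_1<s_2$ with $\beta(s_1)=\kappa'$ and $\beta(s_2)=\kappa$. For $s\le s_2$ we have $\beta(s)\ge\kappa$, and the equation $R_s(\beta(s),\kappa)=\lambda$ becomes
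\[
e^{s\beta(s)}=W(s):=\frac1\kappa\int_0^\kappa(e^{st}+\lambda e^{-st})\,dt .
\]
The function $W$ is defined and convex on all of $\R$.

\emph{Step 1: $s\le s_1$.} Here $N$ coincides with the entire function
\[
N_0(s):=\kappa'W(s)-\int_0^{\kappa'}(e^{st}+\lambda'e^{-st})\,dt .
\]
With $r=\kappa'/\kappa$,
\[
sN_0(s)=\lambda'e^{-\kappa's}-r\lambda e^{-\kappa s}+(r\lambda-r+1-\lambda')+re^{\kappa s}-e^{\kappa's}.
\]
The coefficients have three sign changes, whatever the constant term is. The factor $s$ accounts for one zero, so $N_0$ has at most two real zeros. Also $N_0(s)<0$ for large $|s|$, and $N_0(0)=\kappa'(\lambda-\lambda')$.

\emph{Step 2: $s_1\le s\le s_2$.} Here $\kappa\le\beta(s)\le\kappa'$, and integration gives
\[
sN(s)=W(s)\log W(s)-W(s)+1-\lambda'+\lambda'e^{-\kappa's}.
\]
On this interval $W>1$, and $x\log x-x$ is increasing and convex for $x\ge1$. So $sN(s)$ is strictly convex on $[s_1,s_2]$.

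\emph{Step 3: $s\ge s_2$.} Here $\beta(s)\le\kappa$, so $N=\lambda P_\kappa-\lambda'P_{\kappa'}$. The ratio $P_\kappa/P_{\kappa'}$ is less than $1$ and strictly increasing, because
\[
\frac{P_{\kappa'}(s)}{P_\kappa(s)}=1+\frac{\int_0^{\kappa'-\kappa}e^{-st}\,dt}{\int_0^\kappa e^{st}\,dt}.
\]

\emph{Step 4: counting zeros.} First let $\lambda'\ge\lambda$. Then $N<0$ on $[s_2,\infty)$ by Step 3. If $N(s_1)\le0$, Step 2 gives $N<0$ on $(s_1,s_2]$, and every zero of $N$ is a zero of $N_0$. If $N(s_1)>0$, Step 2 gives exactly one zero in $(s_1,s_2)$. In that case $N_0$ has a zero beyond $s_1$, which leaves at most one in $(0,s_1]$. Either way $N$ has at most two zeros.

Now let $\lambda'<\lambda$. Then $N_0(0)>0$, so $N_0$ has one negative and one positive zero, and it is negative beyond the latter. Thus $N$ has at most one zero in $(0,s_1)$, and has one only if $N(s_1)<0$. By Step 3 it has at most one zero in $(s_2,\infty)$, and has one only if $N(s_2)<0$. Let $j\in\{0,1,2\}$ be the number of negative values among $N(s_1)$ and $N(s_2)$. There are then at most $j$ zeros outside $[s_1,s_2]$ and, by strict convexity, at most $2-j$ inside. \qed
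\end{proof}

\begin{corollary}[Exponential models]
\label{cor:exp}
Suppose that the posterior given $X$ is a translate of an exponential law with rate $s(X)$. Then $(\tau,\kappa)$ is a complete invariant if and only if the law of $s(X)$ is not concentrated on two or fewer points.
\end{corollary}

\begin{proof}
Translations do not affect whether two Bayes acts agree. By Theorem~\ref{thm:three}, the Bayes rules of distinct parameters agree only when $s(X)$ lies in a set of at most two rates. The converse follows from Theorem~\ref{thm:two}. \qed
\end{proof}

\paragraph{Interpretation.}
In a comparison of two groups with regular, integrable responses, the two population M-quantiles cannot always reveal which loss produced them. This is so however skewed or dissimilar the groups are. For exponential responses the effect of a third group is abrupt: with two rates almost every loss has a compatible partner, and with three rates none does.

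\section{Infinite means and a critical tail index}
\label{sec:tails}

Theorem~\ref{thm:two} concerns a map between two-dimensional regions, and one might expect a topological proof that needs no moments. The next example rules this out. Put
\[
I(\alpha):=\int_1^2(2/t)^\alpha\,dt .
\]
The product $\alpha I(\alpha)$ is strictly increasing, vanishes at $0$, and equals $2\log2>1$ at $1$. Let $\alpha_*\in(0,1)$ be the point where it equals $1$. Equivalently,
\[
\alpha_*(2-2^{\alpha_*})=1-\alpha_*,\qquad\alpha_*=0.778\ldots
\]
Recall that Bayes acts are defined through loss differences, so they exist and are unique for every regular law.

\begin{theorem}[Mirror-image Pareto laws]
\label{thm:pareto}
Let $\alpha>0$ and $P(Z>t)=t^{-\alpha}$ for $t\ge1$. The laws of $-Z$ and $Z$ are separating if and only if $\alpha\le\alpha_*$.
\end{theorem}

\begin{proof}
Let $Q_1,Q_2$ be the laws of $-Z,Z$. Symbols without subscripts refer to $Z$, whose density is $f$, and we suppress the argument $\kappa$. Reflection exchanges $A$ and $C$. Hence $(-x,z,\kappa)$ is matched if and only if $R(x)R(z)=1$, and then
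\[
\Delta=\nu(x)+\nu(z)-\mu(x)-\mu(z).
\]
With $r=x/\kappa$ we have
\[
\frac1{\nu(x)}=\int_0^1\Bigl(\frac{r+1}{r+t}\Bigr)^\alpha dt .
\]
So $\nu(x)$ is a continuous, strictly increasing function of $r$. It tends to $(1-\alpha)_+$ as $r\to0$ and equals $1/I(\alpha)$ at $r=1$. By symmetry, assume $x\le z$ in Steps 1 and 2.

\emph{Step 1: $\Delta>0$ if $x-\kappa>1$.} For $v\in\{x,z\}$, integration by parts gives
\[
1-\mu(v)=\frac1{A(v)}\int_0^\kappa tf(v-t)\,dt,\qquad1-\nu(v)=\frac1{C(v)}\int_0^\kappa tf(v+t)\,dt .
\]
Since $f$ is strictly decreasing on $[v-\kappa,v+\kappa]$, we get $1-\mu(v)>(1-\nu(v))/R(v)$. Write $\rho=R(z)=1/R(x)\ge1$. Then
\[
\Delta>(1-\nu(x))(\rho-1)-(1-\nu(z))(1-1/\rho)\ge0,
\]
because $\nu(x)\le\nu(z)\le1$ and $\rho-1\ge1-1/\rho\ge0$. This step holds for every $\alpha$, and such triples occur for small $\kappa$.

\emph{Step 2: $\alpha\le\alpha_*$.} In the remaining case $x-\kappa\le1$, we have $\mu(x)=0$. If also $\mu(z)=0$, then $\Delta>0$. Otherwise $z>\kappa$, and
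\[
\Delta>(1-\alpha)+1/I(\alpha)-1\ge0 .
\]
Thus $\Delta>0$ at every matched triple, and the laws are separating by Lemma~\ref{lem:mono}.

\emph{Step 3: $\alpha>\alpha_*$.} Now $(1-\alpha)_++1/I(\alpha)<1$. Choose $M$ such that $F(M)$ exceeds this sum. Put $z=M+\kappa$, take the matching $x$, and let $\kappa\to\infty$. Then $\nu(z)\to1/I(\alpha)$. By~\eqref{eq:bounds}, $\mu(z)\ge F(M)$ and $R(z)\to\infty$, so $R(x)\to0$. For each $\varepsilon\in(0,1)$ we have $A(\varepsilon\kappa)\sim\varepsilon\kappa$ and $C(\varepsilon\kappa)=o(\kappa)$, so $R(\varepsilon\kappa)\to\infty$. Hence $x/\kappa\to0$ and $\nu(x)\to(1-\alpha)_+$. It follows that $\Delta<0$ for large $\kappa$. With Step 1, $\partial_\kappa\phi$ takes both signs, so the laws are not separating. \qed
\end{proof}

\paragraph{Scope and sharpness.}
The finite means in Theorem~\ref{thm:two} therefore cannot be replaced by finite absolute moments of any order $\gamma<\alpha_*$. The constant $\alpha_*$ is exact for this Pareto pair. We do not claim that it is the critical order over all pairs of laws.

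\section{Symmetric losses and trimmed means}
\label{sec:sym}

When $\tau=\frac12$ is fixed, one law can identify the threshold. Assume, as in \cite{Halk}, that $Z$ has a continuous positive density $f$ on $\R$ and a finite mean, and write $b_\kappa=b_Q(\frac12,\kappa)$. The law is called \emph{strictly skewed} there if $\bar F(b_\kappa+\kappa)-F(b_\kappa-\kappa)$ has one strict sign for all $\kappa$. This makes $\kappa\mapsto b_\kappa$ injective \cite[Theorem 3]{Halk}, but the condition refers to the roots $b_\kappa$ themselves. The following criterion is exact and does not involve them. Let
\[
T(p):=\frac1p\int_{(1-p)/2}^{(1+p)/2}q(u)\,du,\qquad0<p<1,
\]
be the trimmed mean that retains the central proportion $p$.

\begin{theorem}[Thresholds and trimming]
\label{thm:trim}
Let $Z$ have a continuous positive density on $\R$ and a finite mean. Then $\kappa\mapsto b_\kappa$ is injective if and only if $T$ is strictly monotone, and in that case the two move in the same direction. The law is strictly skewed if and only if $T'$ has no zero.
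\end{theorem}

\begin{proof}
The function $G(t)=\E|Z-t|$ is strictly convex and coercive, with $G'=2F-1$. The equation $A=C$ for $b_\kappa$ reads $G(b_\kappa-\kappa)=G(b_\kappa+\kappa)$. For $h>\min G$, let $t_-(h)<t_+(h)$ solve $G(t)=h$, and put $p_\pm(h)=\pm G'(t_\pm(h))$. Both $p_\pm$ are increasing homeomorphisms onto $(0,1)$. The threshold $\kappa=(t_+-t_-)/2$ increases from $0$ to $\infty$ with $h$, and $b_\kappa=(t_++t_-)/2$. Therefore
\[
2\,\frac{db_\kappa}{dh}=\frac1{p_+}-\frac1{p_-},\qquad\bar F(b_\kappa+\kappa)-F(b_\kappa-\kappa)=\frac{p_--p_+}2 .
\]
The inverse of $p_\pm$ is $h_\pm(p)=G(q_\pm)$, where $q_\pm=q((1\pm p)/2)$. Integration by parts gives
\[
h_+(p)-h_-(p)=\int_{q_-}^{q_+}(2F-1)=p\,(q_++q_-)-2p\,T(p)=2p^2\,T'(p).
\]
Now $b_\kappa$ is strictly increasing if and only if $p_+\le p_-$ with equality on no interval. Passing to inverses, this holds if and only if $h_+\ge h_-$ with equality on no interval, which says that $T$ is strictly increasing. The decreasing case is the same, and a continuous injective function on an interval is strictly monotone. Strict skewness means that the graphs of $p_+$ and $p_-$ are disjoint. This holds exactly when the graphs of their inverses are disjoint. \qed
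\end{proof}

Strict skewness is proved in \cite{Halk} for asymmetric Laplace noise. For Gumbel noise and one skew-normal law it is only checked numerically. Theorem~\ref{thm:trim} supplies a proof.

\begin{corollary}[Gumbel and skew-normal noise]
Let $f=e^{-V}$, where $V\in C^2(\R)$ and $V''$ is positive and strictly monotone. Then the law is strictly skewed. This applies to the Gumbel law and to every skew-normal law with nonzero shape.
\end{corollary}

\begin{proof}
By reflection, assume that $V''$ is decreasing. Log-concavity gives a finite mean, and shows that $g:=f\circ q$ extends continuously to $[0,1]$ with $g(0)=g(1)=0$. Differentiation gives $g''=-V''(q)/g$. The function $H(u):=g(u)-g(1-u)$ vanishes at $0$ and at $\frac12$. If it were not positive on $(0,\frac12)$, it would have an interior minimum $u$ with $g(u)\le g(1-u)$. There
\[
H''(u)=-\frac{V''(q(u))}{g(u)}+\frac{V''(q(1-u))}{g(1-u)}<0,
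\]
which is impossible. Since $q'=1/g$, the sum $q_++q_-$ is therefore strictly increasing in $p$. As $2T(p)$ is the average of this sum over $(0,p)$, we get $T'>0$.

For the Gumbel law, $V''(t)=e^{-t}$. For the skew-normal law with shape $\gamma\ne0$, $V''(t)=1+\gamma^2\eta'(-\gamma t)$, where $\eta$ is the standard normal hazard rate. It satisfies $\eta'>0$ and $\eta''>0$ on $\R$ \cite{Sampford}. \qed
\end{proof}

\section{Discussion}
\label{sec:disc}

For regular laws with finite means, the level alone is identified by any one posterior, and the threshold of a symmetric Huber loss by a suitably skewed one. Identifying both takes three. Both outcomes contemplated in \cite{Halk} thus occur. In the location model with one observation, level and threshold trade off along the curves~\eqref{eq:curve}. In exponential models with at least three rates, they form a complete invariant.

The results have limits. Step 1 of the lower bound uses regularity, so laws with atoms, gaps or singular parts are not covered. Theorem~\ref{thm:two} concerns the full parameter space and does not exclude identification on a restricted range. That almost every loss has a partner is proved only for location--scale pairs. Finally, not every triple is separating: under any number of symmetric regular posteriors, all losses with $\tau=\frac12$ are compatible.

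Two questions remain. The first is to find the infimum of the orders $\gamma$ for which finite absolute moments of order $\gamma$ rule out a separating pair of regular laws. Theorems~\ref{thm:two} and~\ref{thm:pareto} place it in $[\alpha_*,1]$. The second is to describe the scale families in which, as in the exponential family, every three members are separating.

\end{document}
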